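# A short proof of the high-frequency central limit theorem for parabolic stochastic PDEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chong (Ann. Statist. 48, 2020) proved a stable central limit theorem for variation functionals of the stochastic heat equation with random volatility. We give a short proof, in which the noise preceding each block of observations is resampled and a single estimate controls the effect of doubling the block length. The theorem is obtained in full generality, with two derivatives of the evaluation function in place of four. The law of large numbers follows from the same decomposition.

## 1. Introduction

When a diffusive system is perturbed by noise, the local strength of that noise can be read from the small increments of the system. A standard model is

$$\partial_tY(t,x)=\tfrac\kappa2\Delta_xY(t,x)-\lambda Y(t,x)+\sigma(t,x)\dot W(t,x),\tag{1.1}$$

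with constants $\kappa,\lambda>0$, a Gaussian noise $\dot W$, and a random field $\sigma$ called the *volatility*. If $Y$ is recorded frequently at a few sites, averages of functions of its increments estimate integrated functions of $\sigma$. Confidence bounds require a central limit theorem for these averages. The difficulty is that $t\mapsto Y(t,x)$ is in general neither Gaussian nor a semimartingale.

### 1.1. Objective and related literature

The semimartingale theory is developed in [2, 10]. Moving averages whose volatility is Hölder continuous of order above $\frac12$ are treated in [1], and parabolic equations with deterministic volatility in [3, 7]. The theorem considered here is due to Chong [4, Theorem 2.3]. It allows $\sigma$ to vary in space, to depend on $W$, and to be as rough in time as Brownian motion. Its method is extended to multiplicative noise in [5]; see [6] for a related theorem on mixed semimartingales.

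The proof in [4] truncates the increments along one hierarchy of scales, separates large blocks by small ones, and discretizes $\sigma$ along a second hierarchy defined by a recursion. It also uses a reduction to polynomials, Hermite expansions and a diagram formula. Our objective is a proof that needs none of these steps.

### 1.2. Results and methodology

Divide the observations into consecutive blocks of length $b$. For an increment in the block starting at time $u$, keep everything that happens after $u$. Replace the noise before $u$ by an independent copy, weighted by the volatility at $u$, and average over that copy. Passing from $b$ to $2b$ changes the normalized statistic by $O(b^{-\alpha/4})$, uniformly in the sampling frequency, where $\alpha$ is the correlation index of the noise.

Summing a geometric series therefore reduces the problem to blocks of *fixed* length. On such blocks, one Taylor expansion freezes the volatility. What remains is an array of martingale differences, for which the Lyapunov condition follows from the triangle inequality.

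Several ideas are borrowed. Dyadic refinement combined with Doob's decomposition is the mechanism of Lê's stochastic sewing lemma [11]. Deterministic sewing was applied to limit theorems for weighted sums in [12, 13]. Resampling the past is a familiar coupling in time series analysis [16]. The sign-change argument is classical [2]; it also appears in [4], as do the spatial reflection argument and the use of Jacod's martingale central limit theorem. The contribution here is the block approximation (3.2) with its doubling estimate, Lemma 3.2. Besides Jacod's theorem, we use only textbook stochastic calculus and Gaussian integration by parts. No lemma of [4] is assumed.

Section 2 states the theorems, Section 3 organizes the proofs, and Appendices A–D supply the details. We abbreviate $\iint_u^v=\int_u^v\int_{\mathbb R^d}$ and $\iiint_u^v=\int_u^v\int_{\mathbb R^d}\int_{\mathbb R^d}$, omitting the limits for the whole time axis. The $L^q(\mathbb P)$-norm is $\|\cdot\|_q$, and $\mathbb E_u=\mathbb E[\,\cdot\mid\mathcal F_u]$.

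## 2. Model and main results

Let $(\Omega,\mathcal F,(\mathcal F_t)_{t\in\mathbb R},\mathbb P)$ satisfy the usual conditions. The noise $W$ is centered Gaussian and adapted, and its increments after time $u$ are independent of $\mathcal F_u$. It is white in time, with spatial covariance $\Lambda(dy,dz)=F(z-y)\,dy\,dz$. Either $F(x)=c_\alpha|x|^{-\alpha}$ with $c_\alpha>0$ and $0<\alpha<d\wedge2$, or $d=\alpha=1$ and $F=\delta_0$ (white noise).

For deterministic $\phi$, set

$$\|\phi\|_\Lambda^2=\iiint|\phi(s,y)\phi(s,z)|\,\Lambda(dy,dz)\,ds.$$

This norm is translation invariant and monotone in $|\phi|$. For predictable $\phi$ and $q\ge2$, the Burkholder–Davis–Gundy, Minkowski and Cauchy–Schwarz inequalities give the usual bound on the stochastic integral [8, 15]:

$$\Big\|\iint\phi\,dW\Big\|_q\le C_q\big\|(s,y)\mapsto\|\phi(s,y)\|_q\big\|_\Lambda.\tag{2.1}$$

Let $P_s$ be the density of $N(0,\kappa s\,\mathrm{Id}_d)$ and $G(s,y)=e^{-\lambda s}P_s(y)\mathbf 1_{s>0}$. For predictable $\sigma$ bounded in $L^2$, the mild solution of (1.1) is

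$$Y(t,x)=\iint_{-\infty}^tG(t-s,x-y)\sigma(s,y)\,W(ds,dy).$$

### 2.1. Limit theorems for normalized variation functionals

Fix distinct sites $x_1,\dots,x_N$. Let $\Delta=\Delta_n\to0$ and $t_i=i\Delta$, and let $\tau_n^2$ be the variance of $Y(\Delta,x)-Y(0,x)$ when $\sigma\equiv1$. The $N\times L$ matrix $X_i$ contains the last $L$ normalized increments up to time $t_i$:

$$(X_i)_{jl}=\tau_n^{-1}\big(Y(t_{i-L+l},x_j)-Y(t_{i-L+l-1},x_j)\big).$$

For $f:\mathbb R^{N\times L}\to\mathbb R^M$, the variation functional is

$$V_f^n(t)=\Delta\sum_{i=L}^{[t/\Delta]}f(X_i).$$

To describe its limit, put

$$\Gamma_r=\tfrac12\big(|r+1|^{1-\alpha/2}-2|r|^{1-\alpha/2}+|r-1|^{1-\alpha/2}\big),\qquad r\in\mathbb Z.$$

Let $(U_i)_{i\in\mathbb Z}$ be centered, jointly Gaussian $N\times L$ matrices with

$$\operatorname{Cov}\big((U_{i+r})_{jl},(U_i)_{j'l'}\big)=\Gamma_{r+l-l'}\mathbf 1_{j=j'}.$$

For diagonal $N\times N$ matrices $a$, define

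$$\mu(a)=\mathbb Ef(aU_0),\qquad c_r(a)=\operatorname{Cov}\big(f(aU_r),f(aU_0)\big)\in\mathbb R^{M\times M}.$$

Finally, let $A_s=\operatorname{diag}(\sigma(s,x_1),\dots,\sigma(s,x_N))$ and $V_f(t)=\int_0^t\mu(A_s)\,ds$.

**Assumption A.** For some $p\ge2$ and $\epsilon>0$, the function $f$ is continuous with $f(z)=o(|z|^p)$ at infinity, and the field $\sigma$ is bounded in $L^{p+\epsilon}$ and uniformly $L^2$-continuous on $\mathbb R\times\mathbb R^d$.

**Theorem 2.1 (Law of large numbers).** *If Assumption A holds, then $\mathbb E\sup_{t\le T}|V_f^n(t)-V_f(t)|\to0$ for every $T>0$.*

**Assumption B.** There are $p\ge2$, $\epsilon,\epsilon'>0$, $\gamma\in(\frac12,1]$ and $C<\infty$ for which the following hold.

**B1.** The function $f$ is even and $C^2$, with $|\nabla^kf(z)|\le C(1+|z|^{p-k})$ for $k=0,1,2$.

**B2.** If $\alpha\le1$ and $F\ne\delta_0$, each coordinate $f_m(z)$ depends on only one row of $z$.

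**B3.** We have

$$\sigma(t,x)=\sigma^{(0)}(t,x)+\iint_{-\infty}^tK(t-s,x-y)\rho(s,y)\,W'(ds,dy),$$

where:

- $\sigma^{(0)}$ and $\rho$ are predictable and bounded in $L^{2p+\epsilon}$, with
$$\|\sigma^{(0)}(t,x)-\sigma^{(0)}(s,x)\|_{2p}\le C|t-s|^\gamma,\qquad\|\rho(t,x)-\rho(s,x)\|_{2p+\epsilon}\le C|t-s|^{\epsilon'}.$$
- For each $t$, the map $\sigma^{(0)}(t,\cdot)$ is a.s. twice differentiable. Its first and second derivatives are bounded in $L^p$, uniformly in $(t,x)$.
- $W'$ is a noise of the same type as $W$, with its own index $\alpha'$ and covariance $\Lambda'$, and $(W,W')$ is jointly Gaussian.
- The kernel $K:[0,\infty)\times\mathbb R^d\to\mathbb R$, its time derivative, and its spatial partial derivatives of orders one and two have finite $\|\cdot\|_{\Lambda'}$-norms.

Jointly Gaussian continuous martingales have deterministic covariations. By Lévy's characterization, the increments of the pair $(W,W')$ after $u$ are therefore independent of $\mathcal F_u$.

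**Theorem 2.2 (Central limit theorem).** *If Assumption B holds, the series*

$$\mathcal C(t)=\sum_{r\in\mathbb Z}\int_0^tc_r(A_s)\,ds$$

*converges absolutely in $L^1$, and $\Delta^{-1/2}(V_f^n-V_f)$ converges stably in law, for the local uniform topology, to a continuous process $\mathcal Z$ on a very good filtered extension of the probability space. Given $\mathcal F$, the process $\mathcal Z$ is centered Gaussian with independent increments, and $\mathcal Z(t)$ has covariance matrix $\mathcal C(t)$.*

**Remark 2.3.** These are Theorems 2.1 and 2.3 of [4]. The three terms in the covariance formula there correspond to $r=0$, $r>0$ and $r<0$. That the sites are distinct and that $\|K\|_{\Lambda'}<\infty$ are conventions also used in [4]. The conditions of [4] on the third and fourth derivatives of $f$ and the third derivatives of $K$ have been dropped.

## 3. Overview of proofs

Fix $T>0$ and put

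$$\theta=\tfrac12+\tfrac\alpha4\in(\tfrac12,1).$$

Constants implied by $\lesssim$ may depend on $T$, $f$ and the model. They depend on the block length $b$ only where $b$ is declared fixed. We write $\langle a\rangle=1+|a|$.

Define

$$g_l(s,y)=\tau_n^{-1}\big(G(s-(L-l)\Delta,y)-G(s-(L-l+1)\Delta,y)\big),$$

and let $\mathbf g_i(s,y)$ be the matrix with entries $g_l(t_i-s,x_j-y)$. On a product extension, take a copy $\widetilde W$ of $W$ independent of $\mathcal F$. Integration over $\widetilde W$ alone is denoted by $\widetilde{\mathbb E}$; note that $\mathbb E_u$ also integrates out $\widetilde W$. Set

$$X_i(u,v)=\iint_u^v\mathbf g_i\,\sigma\,dW,\qquad Z_i(u,v)=\iint_u^v\mathbf g_i\,dW,\qquad\widetilde Z_i(u,v)=\iint_u^v\mathbf g_i\,d\widetilde W.\tag{3.1}$$

Thus $X_i=X_i(-\infty,t_i)$. Put $Z_i=Z_i(-\infty,t_i)$, and define $\mu_n$ and $c_r^n$ like $\mu$ and $c_r$, with the stationary Gaussian sequence $(Z_i)$ in place of $(U_i)$.

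For a grid point $u<t_i$, the increments *resampled before $u$* are

$$X_i^u=X_i(u,t_i)+A_u\widetilde Z_i(-\infty,u),\qquad Z_i^u=Z_i(u,t_i)+\widetilde Z_i(-\infty,u).\tag{3.2}$$

Unlike truncation, resampling preserves the Gaussian law exactly:

$$Z_i^u\text{ is independent of }\mathcal F_u\text{ and has the law of }Z_0.\tag{3.3}$$

Suppose that $\sigma$ is bounded in $L^q$, $q\ge2$. For $u\le v=t_i-k\Delta$ with $k\ge1$, inequality (2.1) and Lemma B.2 give

$$\|X_i\|_q+\|X_i^v\|_q+\|A_uZ_i^v\|_q\lesssim1,\qquad\|X_i-X_i^v\|_q\lesssim k^{-\theta},\tag{3.4}$$

since $X_i-X_i^v=X_i(-\infty,v)-A_v\widetilde Z_i(-\infty,v)$.

For $b\in\mathbb N$ and $k\ge0$, the block $I_k=\{kb+1,\dots,(k+1)b\}$ starts at time $u_k=kb\Delta$. We write $u(i,b)=u_k$ for $i\in I_k$. With

$$\Phi_i^u=\widetilde{\mathbb E}f(X_i^u),\qquad\xi_i^u=\widetilde{\mathbb E}f(A_uZ_i^u)-\mu_n(A_u),\qquad\bar\mu_i=\frac1\Delta\int_{t_{i-1}}^{t_i}\mu(A_s)\,ds,$$

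both theorems rest on the following identity, in which $u=u(i,b)$:

$$f(X_i)-\bar\mu_i=\big[f(X_i)-\Phi_i^u\big]+\big[\Phi_i^u-\widetilde{\mathbb E}f(A_uZ_i^u)\big]+\big[\mu_n(A_u)-\bar\mu_i\big]+\xi_i^u.\tag{3.5}$$

All four terms are $\mathcal F_{t_i}$-measurable, and $\mathbb E_u\xi_i^u=0$ by (3.3). Errors are measured in the seminorm

$$[\![\eta_i]\!]=\mathbb E\sup_{t\le T}\Big|\sqrt\Delta\sum_{i=1}^{[t/\Delta]}\eta_i\Big|,$$

with the convention that $\eta_i=0$ for $t_i>T$.

**Lemma 3.1.** *If $b\Delta\le2T$ and each $\eta_i$ is $\mathcal F_{t_i}$-measurable, then*

$$[\![\eta_i]\!]\lesssim\max_k\sum_{i\in I_k}\Big(\frac{\|\eta_i\|_2}{\sqrt b}+\frac{\|\mathbb E_{u_k}\eta_i\|_1}{b\sqrt\Delta}\Big).$$

*In particular, for fixed $b$, we have $[\![\eta_i]\!]\to0$ provided that, uniformly in $i$,*

$$\|\eta_i\|_2=o(1),\qquad\|\mathbb E_{u(i,b)}\eta_i\|_1=o(\sqrt\Delta).\tag{3.6}$$

### 3.1. Overview of the proof of Theorem 2.1

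After reducing to smooth, compactly supported $f$, we multiply (3.5) by $\Delta$ and sum. The first term contributes $O(b^{-\theta})$, and the other three vanish for fixed $b$. See Appendix C.

### 3.2. Overview of the proof of Theorem 2.2

Let Assumption B hold. The four steps treat the four terms of (3.5) in order. Their proofs are in Appendix D.

#### Step 1: Doubling the blocks

**Lemma 3.2.** *For grid points $0\le u\le v<t_i\le T$ with $t_i-v=k\Delta$,*

$$\|f(X_i)-\Phi_i^v\|_2\lesssim k^{-\theta},\qquad\big\|\mathbb E_u[\Phi_i^u-\Phi_i^v]\big\|_1\lesssim(t_i-u)^{1/2}k^{-\theta}.$$

The second bound is the *product* of the oscillation of $\sigma$ and the tail of the kernel. With Lemma 3.1, it handles all scales at once.

**Proposition 3.3.** *Uniformly in $n$ and $b\le T/\Delta$, we have $[\![f(X_i)-\Phi_i^{u(i,b)}]\!]\lesssim b^{-\alpha/4}$.*

#### Step 2: Freezing the volatility

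**Lemma 3.4.** *For fixed $b$ and $u=u(i,b)$, we have $[\![\Phi_i^u-\widetilde{\mathbb E}f(A_uZ_i^u)]\!]\to0$.*

#### Step 3: Adjusting the centering

**Lemma 3.5.** *For fixed $b$ and $u=u(i,b)$, we have $[\![\mu_n(A_u)-\bar\mu_i]\!]\to0$.*

#### Step 4: The martingale central limit theorem

**Proposition 3.6.** *If $b=b_n\to\infty$ slowly enough, the process $\sqrt\Delta\sum_{i=1}^{[t/\Delta]}\xi_i^{u(i,b)}$ converges stably to $\mathcal Z$.*

For this step we use the following special case of Jacod's theorem ([9]; [10, Theorem 2.2.15]). Suppose that $b_n\Delta\to0$, and let $\zeta_k=\zeta_k^n$ be square-integrable, $\mathcal F_{u_{k+1}}$-measurable vectors with $\mathbb E_{u_k}\zeta_k=0$. Let $\mathcal C$ be continuous and adapted. Assume that for every $t$, with sums over the $k\ge0$ satisfying $u_{k+1}\le t$:

1. $\sum_k\mathbb E_{u_k}[\zeta_k\zeta_k^\top]\to\mathcal C(t)$ in probability.
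2. $\sum_k\mathbb E|\zeta_k|^q\to0$ for some $q>2$.
3. $\sum_k\mathbb E_{u_k}[\zeta_k(Q_{u_{k+1}}-Q_{u_k})]\to0$ in probability for every martingale $Q$ with $Q_s\in L^2$ for all $s$.

Then $\sum_k\zeta_k$ converges stably, as a process in $t$, to a limit with the description in Theorem 2.2. Since the limit is continuous, the Skorokhod and local uniform topologies give the same statement.

*Proof of Theorem 2.2.* The series converges by Lemmas A.1(a) and B.3. Steps 1–3 give

$$\lim_{b\to\infty}\limsup_{n\to\infty}\,[\![f(X_i)-\bar\mu_i-\xi_i^{u(i,b)}]\!]=0.$$

By a diagonal argument, this seminorm tends to zero for all $T\in\mathbb N$ whenever $b=b_n\to\infty$ slowly enough. Hence $\sqrt\Delta\sum_{i=1}^{[t/\Delta]}(f(X_i)-\bar\mu_i)$ converges stably to $\mathcal Z$ by Step 4. On $[0,T]$, it differs from $\Delta^{-1/2}(V_f^n(t)-V_f(t))$ by at most

$$\sqrt\Delta\sum_{i=1}^{L-1}|f(X_i)|+\sup_{0\le t\le T}\Big(\int_t^{t+\Delta}|\mu(A_s)|^2\,ds\Big)^{1/2}.$$

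Both terms tend to zero in probability, because $f(X_i)$ and $\mu(A_s)$ are bounded in $L^2$. ∎

## Appendix A. Auxiliary results

We use two standard Gaussian identities [14, Section 1.3]. Let $\psi$ be $C^2$, with derivatives of polynomial growth. If $(Z,D)$ is centered Gaussian, possibly degenerate, and $D$ is scalar, then

$$\mathbb E[D\psi(Z)]=\sum_\nu\operatorname{Cov}(D,Z_\nu)\,\mathbb E\,\partial_\nu\psi(Z).\tag{A.1}$$

For (A.1), one derivative suffices. If $Z,Z'$ are independent centered Gaussian vectors with covariance matrices $\Sigma,\Sigma'$, then

$$\mathbb E\psi(Z)-\mathbb E\psi(Z')=\frac12\sum_{\nu,\nu'}(\Sigma-\Sigma')_{\nu\nu'}\int_0^1\mathbb E\,\partial_\nu\partial_{\nu'}\psi\big(\sqrt w\,Z+\sqrt{1-w}\,Z'\big)\,dw.\tag{A.2}$$

This follows by differentiating in $w$ and applying (A.1).

**Lemma A.1.** *Assume B3, and put $\gamma'=\gamma\wedge(\frac12+\epsilon')>\frac12$ and*

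$$H_u(s,x)=\iint_u^sK(0,x-y)\rho(u,y)\,W'(dr,dy).$$

*The following hold uniformly in $x,h\in\mathbb R^d$ and $0\le s-u\le T$.*

*(a) $\|\sigma(s,x)\|_{2p+\epsilon}\lesssim1$.*

*(b) $\|\sigma(s,x+h)-\sigma(s,x)\|_p\lesssim|h|$ and $\|\sigma(s,x+h)+\sigma(s,x-h)-2\sigma(s,x)\|_p\lesssim|h|^2$.*

*(c) $\|\sigma(s,x)-\sigma(u,x)-H_u(s,x)\|_{2p}\lesssim(s-u)^{\gamma'}$ and $\|\sigma(s,x)-\sigma(u,x)\|_{2p}\lesssim(s-u)^{1/2}$.*

*Proof.* Part (a) follows from (2.1).

For (b), integrate the partial derivatives one coordinate at a time. Minkowski's inequality and translation invariance show that a spatial shift by $h$ changes $K$ and $\nabla_xK$ by $O(|h|)$ in $\|\cdot\|_{\Lambda'}$. The same integration then gives

$$\|K(\cdot,\cdot+h)-K-h\cdot\nabla_xK\|_{\Lambda'}\lesssim|h|^2.$$

The corresponding bounds hold for $\sigma^{(0)}$ in $L^p$. Apply (2.1), and add the expansions at $h$ and $-h$ for the second claim.

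For (c), the identity $K(0,\cdot)=K(r,\cdot)-\int_0^r\partial_tK(w,\cdot)\,dw$ gives

$$\|K(0,\cdot)\mathbf 1_{[0,1]}\|_{\Lambda'}\le\|K\|_{\Lambda'}+\|\partial_tK\|_{\Lambda'}.$$

Hence $\|H_u(s,x)\|_{2p}\lesssim(s-u)^{1/2}$. The difference $\sigma(s,x)-\sigma(u,x)-H_u(s,x)$ is the increment of $\sigma^{(0)}$ plus

$$\iint\Big(\int_u^s\partial_tK(w-r,x-y)\mathbf 1_{w>r}\,dw\Big)\rho(r,y)\,W'(dr,dy)+\iint_u^sK(0,x-y)\big(\rho(r,y)-\rho(u,y)\big)\,W'(dr,dy).$$

By B3 and (2.1), these three terms have $L^{2p}$-norms of order at most $(s-u)^\gamma$, $s-u$ and $(s-u)^{1/2+\epsilon'}$. ∎

*Proof of Lemma 3.1.* At most $3T/(b\Delta)$ blocks contribute. Let $S_k=\sum_{i\in I_k}\eta_i$ and $R_k=\sum_{i\in I_k}|\eta_i|$. A partial sum of the $\eta_i$ consists of complete blocks and a remainder bounded by $(\sum_kR_k^2)^{1/2}$. Doob's inequality for the martingale differences $S_k-\mathbb E_{u_k}S_k$ therefore yields

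$$[\![\eta_i]\!]\le3\sqrt\Delta\Big(\sum_k\|R_k\|_2^2\Big)^{1/2}+\sqrt\Delta\sum_k\|\mathbb E_{u_k}S_k\|_1.$$

Now use the triangle inequality within each block. ∎

## Appendix B. Heat kernel estimates

Put $\phi_h(s)=(P_s*F)(h)$. The semigroup property gives

$$\int_{\mathbb R^d}\int_{\mathbb R^d}P_s(y)P_{s'}(z+h)\,\Lambda(dy,dz)=\phi_h(s+s').\tag{B.1}$$

By scaling, $\phi_0(s)=\phi_0(1)s^{-\alpha/2}$. For fixed $h\ne0$, the function $\phi_h$ is bounded. Indeed, $F$ is bounded outside the ball $\{|x|\le|h|/2\}$ and has finite mass inside it, where $P_s(h-x)$ is bounded uniformly in $s$. For white noise we also have $\phi_h(s)=P_s(h)\to0$ as $s\to0$.

**Lemma B.1.** *We have $\tau_n^2\asymp\Delta^{1-\alpha/2}$ and, for fixed $r$,*

$$\operatorname{Cov}\big((Z_r)_{jl},(Z_0)_{j'l'}\big)=\begin{cases}\Gamma_{r+l-l'}+O(\Delta),&j=j',\\O(\Delta^{\alpha/2}),&j\ne j'.\end{cases}$$

*For $j\ne j'$, the covariance is $o(\sqrt\Delta)$ if $\alpha>1$ or $F=\delta_0$.*

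*Proof.* Let $\Psi_h(w)=\int_0^{|w|}e^{-\lambda s}\phi_h(s)\,ds$. When $\sigma\equiv1$, identity (B.1) gives

$$\operatorname{Cov}\big(Y(t,x),Y(t+w,x+h)\big)=\int_0^\infty e^{-\lambda(2s+|w|)}\phi_h(2s+|w|)\,ds=\tfrac12\big(\Psi_h(\infty)-\Psi_h(w)\big).$$

Thus $\tau_n^2=\Psi_0(\Delta)$. With $k=r+l-l'$ and $h=x_j-x_{j'}$, the required covariance is

$$\frac{\Psi_h((k+1)\Delta)-2\Psi_h(k\Delta)+\Psi_h((k-1)\Delta)}{2\Psi_0(\Delta)}.$$

As $w\to0$, the function $\Psi_0(w)$ is a positive constant times $|w|^{1-\alpha/2}(1+O(|w|))$. For $h\ne0$, we have $\Psi_h(w)=O(|w|)$, and $\Psi_h(w)=o(|w|)$ for white noise. All claims follow. ∎

**Lemma B.2.** *For integers $k\ge0$, $m\in\{0,1,2\}$ and $w>0$,*

$$\big\||y|^mg_l(s,y)\mathbf 1_{k\Delta<s<w}\big\|_\Lambda\lesssim w^{m/2}(1+k)^{-\theta}.\tag{B.2}$$

*For $m=0$, the restriction $s<w$ may be omitted. Moreover, for fixed $b$ and $h\ne0$,*

$$\iiint_0^{b\Delta}|y|\,|g_l(s,y)g_{l'}(s,z+h)|\,\Lambda(dy,dz)\,ds\lesssim\Delta^{(1+\alpha)/2}.\tag{B.3}$$

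*Proof.* Absorbing powers of $|y|/\sqrt s$ into the Gaussian factor, and using $\lambda se^{-\lambda s}\le1$, we get

$$|y|^mG(s,y)\lesssim s^{m/2}P_{2s}(y),\qquad|y|^m|\partial_sG(s,y)|\lesssim s^{m/2-1}P_{2s}(y).\tag{B.4}$$

By the first bound and (B.1), the times $s\le2L\Delta$ contribute at most a constant times

$$w^m\tau_n^{-2}\int_0^{2L\Delta}s^{-\alpha/2}\,ds\lesssim w^m$$

to the squared norm in (B.2). For $s>2L\Delta$, the second bound and the mean value theorem give $|y|^m|g_l(s,y)|\lesssim\tau_n^{-1}\Delta\,s^{m/2-1}P_{2s}(y)$. So for $k\ge2L$, the times $s>k\Delta$ contribute at most a constant times

$$w^m\tau_n^{-2}\Delta^2\int_{k\Delta}^\infty s^{-2-\alpha/2}\,ds\lesssim w^mk^{-2\theta}.$$

These two estimates prove (B.2) for all $k$.

In (B.3), expand each $g$ into its two heat kernels. By (B.4) and (B.1), the spatial integral is $\lesssim\tau_n^{-2}\sqrt\Delta\,\sup_s\phi_h(s)$. Integration over $(0,b\Delta)$ gives the claim. ∎

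**Lemma B.3.** *Under B1 and B2, uniformly in $a$,*

$$|\mu_n(a)-\mu(a)|\le o(\sqrt\Delta)\langle a\rangle^p,\qquad|c_r(a)|\lesssim(1+|r|)^{-1-\alpha/2}\langle a\rangle^{2p},$$

*and $|c_r^n(a)-c_r(a)|\le o(1)\langle a\rangle^{2p}$ for each fixed $r$. In particular, $c=\sum_{r\in\mathbb Z}c_r$ is continuous and $|c(a)|\lesssim\langle a\rangle^{2p}$.*

*Proof.* For the first bound, apply (A.2) to $\psi(z)=f_m(az)$. The expected second derivatives are $O(\langle a\rangle^p)$. By Lemma B.1, all covariance errors are $o(\sqrt\Delta)$, except possibly those between different rows in the case covered by B2. In that case the corresponding second derivatives vanish.

For the other bounds, take $\psi(z,z')=f_m(az)f_{m'}(az')$, whose expected second derivatives are $O(\langle a\rangle^{2p})$. Comparing $(U_r,U_0)$ with a pair of independent copies of $U_0$ gives the second bound, since $|\Gamma_r|\lesssim(1+|r|)^{-1-\alpha/2}$. Comparing it with $(Z_r,Z_0)$ gives the third. ∎

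## Appendix C. Details for the proof of Theorem 2.1

For every $\delta>0$, some function in $C_c^\infty$ differs from $f$ by at most $\delta(1+|z|^{p+\epsilon})$. By (3.4), substituting it for $f$ changes $V_f^n$ and $V_f$ by $O(\delta)$ in the norm $\mathbb E\sup_{t\le T}|\cdot|$, uniformly in $n$. We may thus assume $f\in C_c^\infty$. Then

$$V_f^n(t)-V_f(t)=\Delta\sum_{i=1}^{[t/\Delta]}\big(f(X_i)-\bar\mu_i\big)+O(\Delta),$$

and we bound the four contributions from (3.5) in the same norm.

By (3.4), the first is $\lesssim b^{-1}\sum_{k\le b}k^{-\theta}\lesssim b^{-\theta}$ when $b\Delta\le T$. For the others, fix $b$.

Assumption A gives, for every $\delta>0$,

$$\|\sigma(s,y)-\sigma(u,x)\|_2\le\delta+C_\delta(|s-u|+|y-x|).$$

By (2.1) and (B.2), it follows that $\|X_i^u-A_uZ_i^u\|_2\to0$ uniformly in $i$. So the second contribution vanishes.

The third vanishes because $\mu$ is Lipschitz, $A$ is uniformly $L^2$-continuous, and $|\mu_n(a)-\mu(a)|\le o(1)|a|^2$ by (A.2) and Lemma B.1.

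The $\xi_i^u$ are bounded and conditionally centered, so Lemma 3.1 bounds the fourth by $O(\sqrt{b\Delta})$. Let $n\to\infty$ and then $b\to\infty$. ∎

## Appendix D. Details for the proof of Theorem 2.2

By Lemma A.1, $\|\sigma(s,y)-\sigma(u,x_j)\|_p\lesssim(s-u)^{1/2}+|y-x_j|$. For $0\le u\le v=t_i-k\Delta$ with $k\ge0$ and $t_i\le T$, inequalities (2.1) and (B.2) therefore give

$$\|X_i(u,v)-A_uZ_i(u,v)\|_p\lesssim(t_i-u)^{1/2}(1+k)^{-\theta}.\tag{D.1}$$

Also, by B1 and Hölder's inequality,

$$\|f(X)-f(X')\|_2\lesssim\big(1+\|X\|_{2p}+\|X'\|_{2p}\big)^{p-1}\|X-X'\|_{2p}.\tag{D.2}$$

*Proof of Lemma 3.2.* The first claim follows from (3.4) and (D.2).

For the second, put $z=A_uZ_i^u$ and $z'=A_uZ_i^v$, and write $X_i^u=z+e$ and $X_i^v=z'+e'$. By (3.3), both $f(z)$ and $f(z')$ have conditional mean $\mu_n(A_u)$ given $\mathcal F_u$. Hence

$$\mathbb E_u[\Phi_i^u-\Phi_i^v]=\mathbb E_u\big[f(z+e)-f(z)-f(z'+e)+f(z')\big]+\mathbb E_u\big[f(z'+e)-f(z'+e')\big].$$

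The variable $R=1+|z|+|z'|+|e|+|e'|$ is bounded in $L^p$ by (3.4). By B1, the two brackets are bounded by constants times $R^{p-2}|e||z-z'|$ and $R^{p-1}|e-e'|$. Hölder's inequality gives

$$\big\|\mathbb E_u[\Phi_i^u-\Phi_i^v]\big\|_1\lesssim\|e\|_p\|z-z'\|_p+\|e-e'\|_p.$$

From (3.2),

$$\begin{aligned}
e&=X_i(u,t_i)-A_uZ_i(u,t_i),\\
z-z'&=A_u\big(Z_i(u,v)-\widetilde Z_i(u,v)\big),\\
e-e'&=X_i(u,v)-A_uZ_i(u,v)+(A_u-A_v)\widetilde Z_i(-\infty,v).
\end{aligned}$$

By (D.1), (B.2) and Lemma A.1, their $L^p$-norms are bounded by constants times $(t_i-u)^{1/2}$, $k^{-\theta}$ and $(t_i-u)^{1/2}k^{-\theta}$, respectively. ∎

*Proof of Proposition 3.3.* Let $\eta_i=\Phi_i^{u(i,2b)}-\Phi_i^{u(i,b)}$. This is zero on the first half of each block of length $2b$. At the $k$th index of the second half, Lemma 3.2 gives

$$\|\eta_i\|_2\lesssim k^{-\theta},\qquad\|\mathbb E_{u(i,2b)}\eta_i\|_1\lesssim\sqrt{b\Delta}\,k^{-\theta}.$$

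Lemma 3.1, with block length $2b$, yields

$$[\![\eta_i]\!]\lesssim b^{-1/2}\sum_{k=1}^bk^{-\theta}\lesssim b^{-\alpha/4}.$$

Let $J\ge0$ be minimal with $2^Jb\Delta\ge T$, so that $u(i,2^Jb)=0$ whenever $t_i\le T$. Summing the last estimate over the lengths $b,2b,\dots,2^{J-1}b$ gives $[\![\Phi_i^0-\Phi_i^{u(i,b)}]\!]\lesssim b^{-\alpha/4}$. Finally, by Lemma 3.2,

$$[\![f(X_i)-\Phi_i^0]\!]\lesssim\sqrt\Delta\sum_{i\le T/\Delta}i^{-\theta}\lesssim\Delta^{\alpha/4}\lesssim b^{-\alpha/4}.\qquad∎$$

*Proof of Lemma 3.4.* We verify (3.6), and may take $M=1$. Put $D=X_i^u-A_uZ_i^u$. By (D.1), $\|D\|_p\lesssim\sqrt\Delta$. Since $D$ is bounded in $L^{2p+\epsilon}$, interpolation gives $\|D\|_{2p}\to0$ uniformly in $i$. With (D.2), this proves the first condition in (3.6).

By Taylor's formula and Hölder's inequality,

$$\big\|f(X_i^u)-f(A_uZ_i^u)-\nabla f(A_uZ_i^u)\cdot D\big\|_1\lesssim\|D\|_p^2\lesssim\Delta.$$

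It remains to show that $\mathbb E_u[\nabla f(A_uZ_i^u)\cdot D]$ is $o(\sqrt\Delta)$ in $L^1$. We have

$$D_{jl}=\iint_u^{t_i}g_l(t_i-s,x_j-y)\big(\sigma(s,y)-\sigma(u,x_j)\big)\,W(ds,dy).$$

Take a predictable version of $H_u$, and split $D=D^1+D^2+D^3$ according to

$$\sigma(s,y)-\sigma(u,x_j)=\big[\sigma(s,y)-\sigma(u,y)-H_u(s,y)\big]+H_u(s,y)+\big[\sigma(u,y)-\sigma(u,x_j)\big].$$

*The term $D^1$.* Lemma A.1(c), (2.1) and (B.2) give $\|D^1\|_p\lesssim\Delta^{\gamma'}=o(\sqrt\Delta)$. This suffices by Hölder's inequality.

*The term $D^2$.* Change the signs of $\widetilde W$ and of all increments of $(W,W')$ after $u$. This preserves their joint conditional law given $\mathcal F_u$. Both $Z_i^u$ and $H_u$ are integrals of $\mathcal F_u$-measurable integrands against these noises, so they change sign. The integral $D^2$ does not, since its integrand and its integrator both change sign. As $\nabla f$ is odd, $\mathbb E_u[\nabla f(A_uZ_i^u)\cdot D^2]=0$.

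*The term $D^3$.* Given $\mathcal F_u$, the pair $(Z_i^u,D^3)$ is centered Gaussian. Writing $\nu=(j,l)$ and $\nu'=(j',l')$, we obtain from (A.1)

$$\mathbb E_u[\nabla f(A_uZ_i^u)\cdot D^3]=\sum_{\nu,\nu'}\sigma(u,x_{j'})\,\mathbb E_u[\partial_\nu\partial_{\nu'}f(A_uZ_i^u)]\,\beta_{\nu\nu'},$$

where the conditional covariance of $D^3_\nu$ and $(Z_i^u)_{\nu'}$ is

$$\beta_{\nu\nu'}=\iiint_0^{t_i-u}g_l(s,y)\,g_{l'}(s,z+x_{j'}-x_j)\big(\sigma(u,x_j-y)-\sigma(u,x_j)\big)\,\Lambda(dy,dz)\,ds.$$

The coefficient of $\beta_{\nu\nu'}$ is $O(\langle A_u\rangle^{p-1})$, so it is enough to prove $\|\beta_{\nu\nu'}\|_p=o(\sqrt\Delta)$.

For $j\ne j'$, this follows from Lemma A.1(b) and (B.3). For $j=j'$, the kernels and $\Lambda$ are invariant under $(y,z)\mapsto(-y,-z)$. We may therefore replace the increment of $\sigma$ by

$$\tfrac12\big(\sigma(u,x_j+y)+\sigma(u,x_j-y)-2\sigma(u,x_j)\big).$$

Lemma A.1(b), the Cauchy–Schwarz inequality and (B.2) then give

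$$\|\beta_{\nu\nu'}\|_p\lesssim\big\||y|^2g_l\mathbf 1_{s<b\Delta}\big\|_\Lambda\,\|g_{l'}\|_\Lambda\lesssim\Delta.\qquad∎$$

*Proof of Lemma 3.5.* By Lemma B.3, $\|\mu_n(A_u)-\mu(A_u)\|_2=o(\sqrt\Delta)$. Differentiation under the expectation shows that $\mu$ is $C^2$, with $|\nabla^k\mu(a)|\lesssim\langle a\rangle^{p-k}$ for $k\le2$.

Let $u\le s\le t_i$. Lemma A.1 gives $\|\mu(A_s)-\mu(A_u)\|_2\lesssim\sqrt\Delta$. Since $\mathbb E_uH_u(s,x_j)=0$, Taylor's formula and Lemma A.1(c) also give

$$\big\|\mathbb E_u[\mu(A_s)-\mu(A_u)]\big\|_1\lesssim\|\mathbb E_u[A_s-A_u]\|_p+\|A_s-A_u\|_p^2\lesssim\Delta^{\gamma'}+\Delta.$$

Averaging over $s\in[t_{i-1},t_i]$ proves (3.6). ∎

*Proof of Proposition 3.6.* Let $\zeta_k=\sqrt\Delta\sum_{i\in I_k}\xi_i^{u_k}$. These are martingale differences. We check the three hypotheses of Jacod's theorem, taking $b_n\le\log(1/\Delta)$ for large $n$.

*Property (1).* Put

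$$S(a)=b^{-1/2}\sum_{i=1}^bf(aZ_i),\qquad S'(a)=b^{-1/2}\sum_{i=1}^b\widetilde{\mathbb E}f(aZ_i^0),$$

and let $C_{n,b}(a)$ be the covariance matrix of $S'(a)$. The noise is stationary, and its increments after $u_k$ are independent of $\mathcal F_{u_k}$. Hence

$$\mathbb E_{u_k}[\zeta_k\zeta_k^\top]=b\Delta\,C_{n,b}(A_{u_k}).$$

By (D.2) and the case $\sigma\equiv1$ of (3.4),

$$\|S(a)-S'(a)\|_2\lesssim\langle a\rangle^pb^{-1/2}\sum_{i=1}^bi^{-\theta}\lesssim\langle a\rangle^pb^{-\alpha/4}.$$

The covariance matrix of $S(a)$ is $\sum_{|r|<b}(1-|r|/b)\,c_r^n(a)$. Lemma B.3 and the Cauchy–Schwarz inequality thus give

$$\lim_{b\to\infty}\limsup_{n\to\infty}\,\sup_a\frac{|C_{n,b}(a)-c(a)|}{\langle a\rangle^{2p}}=0.$$

The supremum therefore tends to zero if $b=b_n\to\infty$ slowly enough. In particular, $\|\zeta_k\|_2^2\lesssim b\Delta$ for large $n$.

The map $s\mapsto c(A_s)$ is continuous in probability and uniformly integrable, by Lemmas A.1 and B.3. It is therefore $L^1$-continuous, and the Riemann sums $b\Delta\sum_kc(A_{u_k})$ converge in $L^1$ to $\mathcal C(t)$. This proves (1).

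*Property (2).* The $\xi_i^u$ are bounded in $L^q$ for $q=2+\epsilon/p$. With $R_k=\sqrt\Delta\sum_{i\in I_k}|\xi_i^{u_k}|$, the triangle inequality gives

$$\sum_{k:\,u_k\le t}\mathbb ER_k^q\lesssim(b\Delta)^{-1}(b\sqrt\Delta)^q=b^{q-1}\Delta^{q/2-1}\to0.$$

This proves (2). It also gives $\max_{k:\,u_k\le t}R_k\to0$ in probability, so incomplete blocks are negligible, locally uniformly in time.

*Property (3).* We may take $M=1$. The $k$th summand in (3) equals $\mathbb E_{u_k}[\zeta_kQ_t]$. It is therefore enough to show that

$$\ell_n(\chi):=\sum_k\|\mathbb E_{u_k}[\zeta_k\chi]\|_1\to0\qquad\text{for every }\chi\in L^2(\mathcal F).$$

By orthogonality of martingale increments,

$$\ell_n(\chi)\le\sum_k\|\zeta_k\|_2\,\|\mathbb E_{u_{k+1}}\chi-\mathbb E_{u_k}\chi\|_2\lesssim\|\chi\|_2.$$

So we need only consider a set of variables $\chi$ with dense linear span. Let $\mathcal I$ be the closed span of the variables

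$$\eta\,W((s,s']\times B),\tag{D.3}$$

where $0\le s<s'$, the Borel set $B$ is bounded, and $\eta$ is bounded and $\mathcal F_s$-measurable. We treat $\mathcal I^\perp$ and the variables (D.3).

Let $\mathcal G_k$ be generated by the increments of $W$ on $(u_k,u_{k+1}]$; it is independent of $\mathcal F_{u_k}$. For bounded $\mathcal F_{u_k}$-measurable $\eta$, the variable $\eta\zeta_k$ is $\mathcal F_{u_k}\vee\mathcal G_k$-measurable and has conditional mean zero given $\mathcal F_{u_k}$. It is thus an $L^2$-limit of sums of products $\eta'\psi$, with $\eta'$ bounded and $\mathcal F_{u_k}$-measurable and $\psi\in L^2(\mathcal G_k)$ centered. By Itô's representation theorem, each such $\psi$ is a stochastic integral against $W$ over $(u_k,u_{k+1}]$. Hence $\eta\zeta_k\in\mathcal I$, and $\ell_n$ vanishes on $\mathcal I^\perp$.

Now let $\chi$ be as in (D.3). If $u_{k+1}\le s$, then $\mathbb E_{u_k}[\zeta_k\chi]=0$ because $\mathbb E_s\chi=0$. If $u_k\ge s$, then $\chi-\mathbb E_{u_k}\chi$ is odd in the increments of $W$ after $u_k$. The variable $\zeta_k$ is even in them, since $f$ is even and $\widetilde W$ is symmetric, so again $\mathbb E_{u_k}[\zeta_k\chi]=0$. At most one index $k$ remains, and therefore

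$$\ell_n(\chi)\lesssim\sqrt{b\Delta}\,\|\chi\|_2\to0.$$

This proves (3), and Jacod's theorem gives the proposition. ∎
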